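# How Many Locations Are Needed to Detect a Genetic Effect on an Image?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Rates for functional responses usually show a phase transition: the number of locations per subject must pass a threshold, often a power of the sample size, before the data match complete curves. We determine this threshold for testing a genetic effect when the locations can be chosen. Responses are bounded, within-subject dependence is arbitrary, and the genotype distribution is known. At each location the effect lies in an arbitrary class closed under shrinkage toward zero. No spatial smoothness is assumed. For randomized designs drawn independently of the data, we characterize the required number of subjects, up to absolute constant factors in sample size and effect size. Up to such factors, $O(\log^2(1/\rho))$ locations per subject always match complete images at effect size $\rho$. Under a doubling condition, one location suffices if and only if the scalar testing problem is polynomially harder than a parametric one across scales. For the Gaussian semi-nonparametric varying coefficient model, we give an explicit test that needs no knowledge of the genotype distribution, covariate effects or error covariance. With one location per subject, it attains the complete-image rate for polynomially decaying kernels and errors with a smooth subject-level component.

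*Key words and phrases:* Functional data; Imaging genetics; Minimax testing; Optimal design; Phase transition; Reverse hypercontractivity.

## 1. Introduction

The first question in an imaging genetics study is whether a set of markers affects the trait at all. Li, Yu, Wang, Marron and Zhu (henceforth Li et al.) address it with the semi-nonparametric varying coefficient (SVC) model

$$y_i(s)=h(\mathbf x_i,s)+\mathbf z_i^T\boldsymbol\gamma(s)+\epsilon_i(s),\qquad i=1,\dots,n. \tag{1.1}$$

Here $\mathbf x_i$ is the genotype, $\mathbf z_i$ holds clinical covariates, and each subject is measured at $m$ locations in $[0,1]$.

Following Cai and Yuan (2011), Li et al. ask how large $m$ must be before further locations stop improving the rate. For estimation with $q$ markers and polynomially decaying kernels of order $r$, they obtain the threshold $n^{(q+1)/2r}$. Their application, however, consists of tests of $h=0$, for which they derive no threshold. This paper finds the threshold for testing under the best design.

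Sparse-to-dense theory mostly treats the design as given (Cai and Yuan, 2011; Zhang and Wang, 2016). In a *common* design all subjects share their locations. In an *independent* design each subject has its own. Recent minimax results for testing mean functions (Patilea and Saidi, 2026; Mostafaiy and Dawood, 2026) also fix the sampling scheme, and their rates depend on smoothness in $s$, as in Ingster and Suslina (2003). Li et al. draw their common locations at random, which suggests asking what shared randomness can achieve. We show that sharing random locations among groups of many different sizes removes the need for spatial smoothness.

Let $T(a,\alpha)$ be the number of subjects needed to detect an effect of size $a$ on a *scalar* trait at level $\alpha$. Results (i)–(iii) concern bounded responses, a known genotype distribution and no covariate term.

(i) For every class of effects closed under shrinkage, the best design drawn independently of the data needs
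$$T(\rho,1/3)+\frac1m\sum_{l\ge0}4^l\,T(2^l\rho,\,2^{-l}/3)$$
subjects at level $1/3$, up to absolute constant factors in $n$ and $\rho$.

(ii) In the same sense, $O(\log^2(1/\rho))$ locations always match complete images. Under a doubling condition, we characterize the classes for which one location does.

(iii) For finite rank, polynomially decaying and exponentially decaying genotype kernels, the thresholds are of order $\log^2n$, $1$ and, in a specified range of decay, $\log^{3/2}n$. Sobolev smoothness in $s$ does not change them.

(iv) In model (1.1) with Gaussian errors, a combination of $F$ tests attains corresponding upper bounds. In the polynomial case, common designs need polynomially many locations to match it. So do independent designs when there is measurement error and the spatial direction is the rougher one.

Our design uses a known device: Levin's work investment strategy from property testing (Goldreich, 2014). Levi, Ron and Rubinfeld (2013) and Diakonikolas and Kane (2016) exploit such query access to test collections of discrete distributions. Jamieson, Haas and Recht (2016) study a related search for biased coins. Shared randomness is also known to help in distributed testing (Szabó, Vuursteen and van Zanten, 2023).

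To our knowledge, the matching lower bound for an arbitrary class is new, as is the general comparison with complete images. Neither can rely on an explicit least favorable prior. We obtain both from two operator inequalities.

## 2. Design and Testing Procedure

Until Section 5 we omit the covariate term. Let $P$ be the law of $\mathbf x$, and put $\|f\|^2=\int f^2dP$ and $\|h\|^2=\int_0^1\|h(\cdot,s)\|^2ds$. Fix a class $\mathcal F$ of measurable functions with values in $[-1,1]$ such that $\theta f\in\mathcal F$ whenever $f\in\mathcal F$ and $0\le\theta\le1$. Write $\mathcal F(a)=\{f\in\mathcal F:\|f\|\ge a\}$.

**Assumption 1.** *The pairs $(\mathbf x_i,y_i)$ are independent and identically distributed. The process $y_i$ is jointly measurable, $|y_i(s)|\le1$, and $E\{y_i(s)\mid\mathbf x_i\}=h(\mathbf x_i,s)$ with $h(\cdot,s)\in\mathcal F$ for every $s$.*

The error law may depend on the genotype, and its dependence across locations is unrestricted.

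A *design* is a joint distribution for sets $S_1,\dots,S_n\subset[0,1]$, each of at most $m$ points, drawn independently of the data. We observe the sets, the genotypes and $\{y_i(s):s\in S_i\}$.

Let $0<\alpha\le1/3$. Define $n_m(\rho,\alpha)$ as the least $n$ for which some design and test have level $\alpha$ under $h=0$ and power at least $2/3$ whenever $\|h\|\ge\rho$. Both requirements must hold for all laws satisfying Assumption 1. Probabilities include the draw of the design, and tests may depend on $P$ and $\mathcal F$. Define $n_\infty(\rho,\alpha)$ in the same way with complete images observed.

For the scalar problem, let $Q_f$ be the law of $(\mathbf x,B)$, where $\mathbf x\sim P$, $B\in\{-1,1\}$ and $E(B\mid\mathbf x)=f(\mathbf x)$. Any response in $[-1,1]$ reduces to this form by unbiased random rounding. Let $T(a,\alpha)$ be the least $t$ for which a test based on $t$ observations has level $\alpha$ under $Q_0$ and power at least $2/3$ throughout $\mathcal F(a)$. If $\mathcal F(a)$ is empty, then $T(a,\alpha)=0$. Put

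$$N(\rho,\alpha)=\sum_{l\ge0}4^l\,T(2^l\rho,\,2^{-l}\alpha).$$

We omit the argument $\alpha$ when it equals $1/3$.

The procedure uses the scales $a_l=2^{l-1}\rho$, for all $l\ge0$ with $a_l\le1$, and group sizes $t_l$.

1. At scale $l$, draw $4^{l+1}$ independent uniform locations.
2. Go through all the locations, and assign to each location of scale $l$ the next $t_l$ subjects in cyclic order.
3. At each location of scale $l$, run a scalar test of level $8^{-l-1}\alpha$. Reject $h=0$ if any of these tests rejects.

Each location receives distinct subjects, and each subject at most $m$ locations, provided that

$$n\ge\max_l t_l\quad\text{and}\quad nm\ge\sum_l4^{l+1}t_l. \tag{2.1}$$

The few large groups find weak effects that cover much of the image. The many small groups find strong effects that cover little of it.

## 3. Linear Operators

For a finitely supported prior $\nu$ on $\mathcal F$, the scalar likelihood ratio is

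$$L_t^\nu=\int\prod_{i=1}^t\{1+B_if(\mathbf x_i)\}\,d\nu(f).$$

We write $E_0$ for expectation under $Q_0^t$. The letters $c$ and $C$ denote positive constants, which are absolute unless stated otherwise.

The *damping operator* $D_\theta$ averages a function over independent flips of the signs $B_i$, each made with probability $(1-\theta)/2$. Applied to $L_t^\nu$, it multiplies every effect by $\theta$. Damping loses at least as much information as keeping each observation with probability $\theta^2$. Comparisons of this kind are due to Samorodnitsky (2016), Polyanskiy and Wu (2017) and Makur and Polyanskiy (2018). Here they give a scaling law for every class.

**Lemma 1.** *For $A\ge1$, $k\ge1$ and $\alpha\le1/3$,*
$$T(Aa,\alpha^k)\le CkA^{-2}\,T(a,\alpha).$$

The *refresh operator* $R$ averages over independent replacements of the pairs $(\mathbf x_i,B_i)$ by new draws from $Q_0$, each made with probability $1/2$. It satisfies a reverse hypercontractive inequality (Mossel, Oleszkiewicz and Sen, 2013). Liu, van Handel and Verdú (2020) use such inequalities to strengthen converse theorems. We use one to show that whenever testing is impossible, a moment bound certifies it at half the effect size.

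**Lemma 2.** *If $t<T(2a,\alpha)$, then some finitely supported prior $\nu$ on $\mathcal F(a)$ satisfies*
$$E_0(L_t^\nu)^{6/5}\le4\alpha^{-1/5}.$$

## 4. Theoretical Properties

**Theorem 1.** *Under Assumption 1, for every $P$, $\mathcal F$, $m\ge1$, $\rho\in(0,1]$ and $\alpha\le1/3$,*

$$T(\rho,\alpha)\le n_\infty(\rho,\alpha)\le n_m(\rho,\alpha)\le C\Big\{T(\rho/2,\alpha)+\frac{N(\rho/2,\alpha)}m\Big\}. \tag{4.1}$$

*The procedure of Section 2 attains the upper bound. At $\alpha=1/3$,*

$$n_m(\rho)\ge c\Big\{T(\rho)+\frac{N(4\rho)}m\Big\}. \tag{4.2}$$

Thus $T$ is the required number of subjects and $N$ is the required number of measurements. The lower bound says that the costs of the different scales add: no design can reuse its measurements across many scales.

**Theorem 2.** *Suppose that Assumption 1 holds.*

*(i) If $\rho\le1$ and $m\ge\log^2(4/\rho)$, then $n_m(\rho,\alpha)\le Cn_\infty(\rho/2,\alpha)$.*

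*(ii) Suppose that $0<T(\rho)<\infty$ and $T(\rho/2)\lesssim T(\rho)$ for all small $\rho$. Then $n_1(\rho)\lesssim n_\infty(\rho)$ as $\rho\to0$ if and only if there are $\eta,K>0$ such that*

$$T(A\rho)\le KA^{-2-\eta}\,T(\rho)\quad\text{for all }A\ge1\text{ and all small }\rho. \tag{4.3}$$

*In that case the group sizes $\lfloor4^{-l}n/\{8(l+1)^2\}\rfloor$ suffice. They do not depend on $P$, $\mathcal F$ or $\rho$.*

Condition (4.3) holds whenever $T(\rho)\asymp\rho^{-2-\eta}$ with $\eta>0$. This covers every polynomial detection rate slower than the parametric one, and such problems have no phase transition in $m$. Since the benchmark is the complete image, sequential or genotype-dependent designs cannot improve their rate.

We now specialize to kernels. Let $\mathcal H_x$ be a separable reproducing kernel Hilbert space whose kernel is measurable and satisfies $K_x(\mathbf x,\mathbf x)\le1$. Let $\tau_1\ge\tau_2\ge\cdots$ be its eigenvalues in $L^2(P)$, and put $d(\lambda)=\#\{k:\tau_k\ge\lambda\}$. The scalar rate has the form familiar from Gaussian ellipsoids (Ingster and Suslina, 2003; Wei and Wainwright, 2020).

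**Proposition 1.** *Let $\mathcal F$ be the unit ball of $\mathcal H_x$, and let $a^2\le\tau_1$ and $u=\log(1/\alpha)$. Then*
$$c\,\frac{\sqrt{u\,d(a^2)}+u}{a^2}\le T(a,\alpha)\le C\,\frac{\sqrt{u\,d(a^2/2)}+u}{a^2}.$$

Substitution in Theorem 1 gives the following examples. In them $\rho\to0$, $\Lambda=\log(1/\rho)$, and constants may depend on the kernel. At the detection boundary, $\Lambda\asymp\log n$.

**Example 1.** If $K_x$ has finite positive rank, then $n_m(\rho)\asymp\rho^{-2}(1+\Lambda^2/m)$. The boundary is
$$\rho^2\asymp\frac1n+\frac{\log^2n}{nm}.$$
The transition occurs at $m\asymp\log^2n$, so Theorem 2(i) is sharp.

**Example 2.** If $\tau_k\asymp k^{-2\beta}$ with $\beta>1/2$, then $n_m(\rho)\asymp\rho^{-2-1/(2\beta)}$. The boundary is $\rho^2\asymp n^{-4\beta/(4\beta+1)}$ for every $m\ge1$.

**Example 3.** If $d(\lambda)\asymp\{\log(1/\lambda)\}^{\zeta}$ with $\zeta\ge1$, then $n_m(\rho)\asymp\rho^{-2}\Lambda^{\zeta/2}(1+\Lambda^{3/2}/m)$. The transition occurs at $m\asymp\log^{3/2}n$. For product kernels $\zeta$ grows with the number of markers, but the order of the threshold does not.

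Let $\mathcal H_s$ be the Sobolev space of integer order $r\ge1$, with its usual norm rescaled so that $K_s(s,s)\le1$. Let $\mathcal B$ be the unit ball of the tensor product $\mathcal H_x\otimes\mathcal H_s$, the type of space used by Li et al.

**Proposition 2.** *The orders in Examples 1–3 are unchanged if $h$ is restricted to $\mathcal B$.*

Taking $K_x\equiv1$ gives the optimal-design boundary for testing a Sobolev mean function. At $m=1$ it is $\rho^2\asymp n^{-1}\log^2n$, whereas the classical rate for uniform sampling is $n^{-4r/(4r+1)}$.

## 5. Inference Procedures

We return to (1.1), with $P$, $\boldsymbol\gamma$ and the error covariance unknown.

**Assumption 2.** *Subjects are independent and identically distributed, and $\|h(\cdot,s)\|_{\mathcal H_x}\le1$ for every $s$. The covariates satisfy $\mathbf z^T(E\mathbf z\mathbf z^T)^{-1}\mathbf z\le\kappa$. The errors are centered Gaussian and independent of $(\mathbf x,\mathbf z)$, with a measurable covariance $\Sigma$ such that $0<\Sigma(s,s)\le1$.*

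The covariance may include independent measurement error. We measure the effect by the adjusted genetic variance
$$v(s)=\min_{\mathbf b}E\{h(\mathbf x,s)-\mathbf z^T\mathbf b\}^2.$$

Consider a location of scale $l$ with $t$ subjects, response vector $\mathbf y$ and genotype Gram matrix $\mathbf K$. Let $\mathbf M$ project onto the orthogonal complement of the covariate columns. Let $\boldsymbol\Pi$ project onto the eigenvectors of $\mathbf{MKM}/t$ with eigenvalues at least $a_l^2/8$. Put $k=\operatorname{rank}\boldsymbol\Pi$ and $k'=\operatorname{rank}(\mathbf M-\boldsymbol\Pi)$. The local test refers

$$F=\frac{|\boldsymbol\Pi\mathbf y|^2/k}{|(\mathbf M-\boldsymbol\Pi)\mathbf y|^2/k'} \tag{5.1}$$

to the $F_{k,k'}$ distribution, and accepts if $kk'=0$. Define
$$\mathcal N(\lambda)=\sum_j\frac{\tau_j}{\tau_j+\lambda},\qquad u_l=l+\log(1/\alpha),\qquad \Psi_l=\sqrt{u_l\,\mathcal N(4^l\rho^2)}+u_l.$$

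**Theorem 3.** *Under Assumption 2, the procedure of Section 2 with the local tests (5.1) has level $\alpha$. For $\rho\le1$ and suitable group sizes, it has power at least $2/3$ whenever $\int_0^1v(s)\,ds\ge\rho^2$, provided that*
$$n\ge\frac{C_\kappa}{\rho^2}\Big(\Psi_0+\frac1m\sum_{l:\,a_l\le1}\Psi_l\Big).$$
*In particular, if $\tau_k\asymp k^{-2\beta}$ with $\beta>1/2$ and $\alpha$ is fixed, one location per subject suffices to detect $\rho^2\asymp n^{-4\beta/(4\beta+1)}$.*

The next result compares this rate with what complete images and the two classical designs allow.

**Theorem 4.** *Let Assumption 2 hold with $\tau_k\asymp k^{-2\beta}$, and let $\mathbf z$ be centered and independent of $\mathbf x$. Suppose that a test, which may know $\Sigma$ and $\boldsymbol\gamma$, has level $1/3$ and power $2/3$ on $\{h\in\mathcal B:\|h\|\ge\rho\}$. The following bounds hold with constants free of $n$ and $m$.*

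*(i) Suppose that $\Sigma(s,s')-\omega^2\chi(s)\chi(s')$ is positive semidefinite for some $\omega>0$ and nonzero $\chi\in\mathcal H_s$. Then $\rho^2\gtrsim n^{-4\beta/(4\beta+1)}$, even with complete images.*

*(ii) Under any common design, fixed or random, $\rho^2\gtrsim m^{-2r}$.*

*(iii) Under the independent uniform design, if the errors include independent measurement noise of fixed positive variance, then $\rho^2\gtrsim(nm)^{-4r/(4r+1)}$.*

Under the condition in (i), the one-location test is therefore rate optimal. To match it, a common design needs polynomially many locations. Under the condition in (iii), so does an independent design when $r<\beta$.

Part (i) also rules out estimating $h$ at rate $n^{-1}$ uniformly over $\mathcal B$ for such errors. This does not contradict Theorem 2 of Li et al., whose summability assumption fails for these errors when $K_x$ has infinite rank.

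## 6. Discussion

For the detection problems studied here, a polynomial sparse-to-dense threshold is a property of the design. Under the best design the threshold is at most a squared logarithm, and it disappears under the conditions of Theorem 2(ii). This matters most when each location is costly, for example when $s$ is the age at a scan.

The results concern minimax orders. For a weakly correlated error process, complete images may improve the constant considerably, and our design is not meant to estimate $h$. The lower bound (4.2) is proved for bounded responses whose error law may depend on the genotype, and for designs independent of the data. We do not determine how far sequential or genotype-dependent designs can reduce the logarithmic thresholds.

## Supplementary Material: Proofs

We use two standard facts.

*Repetition.* Suppose that a test has level $\alpha\le1/3$ and power $2/3$. Run it on $j=40\lceil k\rceil$ independent samples, and reject if at least half the runs reject. Chernoff's bound gives level at most $\{4\alpha(1-\alpha)\}^{j/2}\le\alpha^{j/20}\le\alpha^k$. It gives power at least $1-(8/9)^{20}>5/6$.

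*Minimax.* Let $\mathcal G$ be a closed, bounded, convex subset of $L^6(Q_0^t)$. It is weakly compact, so the minimax theorem (Sion, 1958) gives

$$\max_{g\in\mathcal G}\inf_{f\in\mathcal F(a)}Q_f^tg=\inf_\nu\max_{g\in\mathcal G}E_0(gL_t^\nu), \tag{S1}$$

where $\nu$ ranges over finitely supported priors on $\mathcal F(a)$. The randomized tests of level $\alpha$ form such a set.

### S1. Proof of Lemma 1

We first show that, for $\alpha\le1/30$,

$$T(Aa,10\alpha)\le90A^{-2}T(a,\alpha). \tag{S2}$$

We may assume that $\mathcal F(Aa)$ is nonempty and that $t=T(a,\alpha)$ is finite. Put $\theta=1/A$ and
$$\Phi(L)=E_0\frac{\alpha L^2}{1+\alpha L}.$$
The integrand is convex in $L$ and at most $L$. Hence $\Phi(L_j^\nu)$ is nondecreasing in $j$ and at most one.

Let $g=g_0+g_1B$ and $q=q_0+q_1B>0$ be functions of one uniform sign. Writing $g=(g_0/q_0)q+wB$ gives
$$E\frac{g^2}q=\frac{g_0^2}{q_0}+\frac{w^2q_0}{q_0^2-q_1^2},\qquad w=g_1-\frac{g_0q_1}{q_0}.$$
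Damping multiplies $g_1$, $q_1$ and $w$ by $\theta$, so it multiplies the last term by at most $\theta^2$.

Apply this to coordinate $i$, with $g=L$, $q=1+\alpha L$ and all other variables fixed. If $E_i$ averages over $B_i$, we get
$$\Phi(D_\theta^{(i)}L)\le\theta^2\Phi(L)+(1-\theta^2)\Phi(E_iL).$$
Averaging over $B_i$ deletes observation $i$ from $L_t^\nu$. Iterating over the coordinates gives

$$\Phi(D_\theta L_t^\nu)\le E\,\Phi(L_W^\nu),\qquad W\sim\operatorname{Bin}(t,\theta^2). \tag{S3}$$

Let $\nu$ be a prior on $\mathcal F(Aa)$. Then $L=D_\theta L_t^\nu$ is the likelihood ratio of a prior on $\mathcal F(a)$. If the test $\phi$ attains $T(a,\alpha)$, the Cauchy–Schwarz inequality gives
$$\frac49\le\{E_0(L\phi)\}^2\le\frac{\Phi(L)}\alpha\,E_0\{(1+\alpha L)\phi^2\}\le2\Phi(L).$$

Put $t'=\lfloor9t\theta^2\rfloor$. Markov's inequality gives $\Pr(W>t')\le1/9$, so (S3) implies $\Phi(L_{t'}^\nu)\ge1/9$. The test $\alpha L_{t'}^\nu/(1+\alpha L_{t'}^\nu)$ thus has level $\alpha$ and average power at least $1/9$.

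By (S1), a single test on $t'$ observations has level $\alpha$ and power at least $1/9$ throughout $\mathcal F(Aa)$. Run it ten times and reject if any run rejects. The level is at most $10\alpha$ and the power is at least $1-(8/9)^{10}>2/3$. This proves (S2).

For $\alpha\le1/3$ we have $\alpha^k/10\ge\alpha^{k+3}$. Applying (S2) at level $\alpha^k/10$ and then using repetition proves the lemma. ∎

### S2. Proof of Lemma 2

We use the following inequality of Mossel, Oleszkiewicz and Sen (2013); see also Liu, van Handel and Verdú (2020). On a product probability space, let $U$ keep each coordinate independently with probability $\vartheta$ and otherwise redraw it from its marginal. If $q<p<1$ and $\vartheta\le(1-p)/(1-q)$, then $\|Uw\|_q\ge\|w\|_p$ for $w\ge0$.

Take $\vartheta=2/3$, $p=1/6$ and $q=-1/5$. The reverse Hölder inequality then gives

$$E(u\,Uw)\ge\|u\|_{1/6}\,\|w\|_{1/6}\qquad(u,w\ge0). \tag{S4}$$

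Put $H=3\alpha^{-1/6}$, and suppose that $\|L_t^\nu\|_{6/5}\ge H$ for every prior on $\mathcal F(a)$. By (S1), there is $g\ge0$ with $E_0g^6\le1$ and $Q_f^tg\ge H$ throughout $\mathcal F(a)$. Define
$$\phi=1\{R(g^6)>1/\alpha\}.$$
Since $R$ preserves $Q_0^t$, this test has level $\alpha$ by Markov's inequality.

Fix $f\in\mathcal F(2a)$. In one coordinate, $R$ maps $Q_f$ to $Q_{f/2}$, and its transition law dominates $Q_0/2\ge Q_{f/2}/3$. Hence this law can be written as $\frac23\widetilde R+\frac13Q_{f/2}$, where $\widetilde R$ is a Markov kernel that also maps $Q_f$ to $Q_{f/2}$.

On $t$ coordinates, the transition $R$ is therefore $\widetilde R$ followed by the transition $U$ for the measure $Q_{f/2}^t$. Start from a sample with law $Q_f^t$, and let $u$ be the conditional expectation of $1-\phi$ given the output of $\widetilde R$. Since $0\le u\le1$, we have $u^{1/6}\ge u$. Thus (S4) yields
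$$\frac1\alpha\ge Q_f^t\{(1-\phi)R(g^6)\}\ge\{Q_f^t(1-\phi)\}^6\,(Q_{f/2}^tg)^6.$$

Because $f/2\in\mathcal F(a)$, this gives $Q_f^t(1-\phi)\le\alpha^{-1/6}/H=1/3$. That contradicts $t<T(2a,\alpha)$. So some prior has $E_0(L_t^\nu)^{6/5}<H^{6/5}\le4\alpha^{-1/5}$. ∎

### S3. Proof of Theorem 1

**Lemma 3.** *Let $v:[0,1]\to[0,1]$ be measurable. Suppose that each local test of scale $l$ has level $8^{-l-1}\alpha$, and power at least $5/6$ at locations where $v(s)\ge a_l^2$. Then the procedure has level $\alpha$, and it has power at least $2/3$ if $\int v\ge\rho^2$.*

*Proof.* The level is at most $\sum_l4^{l+1}8^{-l-1}\alpha\le\alpha$.

Let $p_l$ be the Lebesgue measure of $\{v\ge a_l^2\}$. Integrating
$$v\le\rho^2/4+\rho^2\sum_l4^l\,1\{v\ge a_l^2\}$$
gives $\sum_l4^lp_l\ge3/4$. The probability that no location falls in the set for its scale is at most $\exp(-\sum_l4^{l+1}p_l)\le e^{-3}$. Conditioning on the design, the power is at least $(1-e^{-3})\,5/6>2/3$. No independence between the local tests is needed. ∎

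**Upper bound.** Take $v(s)=\|h(\cdot,s)\|^2$ and round the responses to signs. The data at $s$ are then a sample from $Q_{h(\cdot,s)}$.

Since $8^{-l-1}\alpha\ge(2^{-l}\alpha)^3$, repetition supplies the local tests of Lemma 3 with $t_l\le CT(a_l,2^{-l}\alpha)$. Since $2^{-l}\alpha\ge\alpha^{l+1}$, Lemma 1 gives

$$T(2^la,2^{-l}\alpha)\le C(l+1)4^{-l}\,T(a,\alpha). \tag{S5}$$

Hence $\max_lt_l\le CT(\rho/2,\alpha)$ and $\sum_l4^{l+1}t_l\le CN(\rho/2,\alpha)$. The bound follows from (2.1).

**Lower bound on the number of subjects.** Let $y_i(s)=B_i$ for all $s$, with $(\mathbf x_i,B_i)\sim Q_f$. A complete image is then one scalar observation, so $n_\infty(\rho,\alpha)\ge T(\rho,\alpha)$.

**Lower bound on the number of measurements.** Fix a successful design and test with $n$ subjects and $\alpha=1/3$. Put
$$\pi_l=4^{-l},\qquad\alpha_l=2^{-l}/3,\qquad T_l=T(2^{l+2}\rho,\alpha_l).$$
Each $T_l$ is finite, because $T(\rho)\le n$.

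Divide $[0,1]$ into $J$ equal cells. Let $e_j$ be the number of subjects measured at least once in cell $j$, so that $\sum_je_j\le nm$. Fix a scale $l$ with $T_l\ge1$ and $J\pi_l\ge22$.

*Step 1: one cell.* Apply Lemma 2 with $t=T_l-1$ to obtain a prior $\nu$ on $\mathcal F(2^{l+1}\rho)$. Let $I(e)$ be the Kullback–Leibler divergence from $Q_0^e$ of the law with density $1-\pi_l+\pi_lL_e^\nu$.

Jensen's inequality gives $E_0\log(1-\pi_l+\pi_lL_t^\nu)\le0$. Also $\log(1+x)\le5x^{1/5}$ for $x\ge0$. Therefore
$$I(t)\le\pi_lE_0\{L_t^\nu\log(1+\pi_lL_t^\nu)\}\le20\pi_l(\pi_l/\alpha_l)^{1/5}\le C\pi_l2^{-l/5}.$$

Divergence from a product measure is superadditive over disjoint blocks of coordinates. The mixture is exchangeable, so $\lfloor t/e\rfloor I(e)\le I(t)$ for $1\le e\le t$. Consequently

$$I(e)\le C\pi_l2^{-l/5}\,e/T_l\qquad(0\le e<T_l). \tag{S6}$$

*Step 2: the image.* Draw $f_1,\dots,f_J$ independently from $(1-\pi_l)\delta_0+\pi_l\nu$, and let $h(\cdot,s)=f_j$ on cell $j$. On that cell set $y_i(s)=B_{ij}$, where the signs are independent given the genotypes and have means $f_j(\mathbf x_i)$. Use the same construction with all $f_j=0$ under the null hypothesis. All these laws satisfy Assumption 1.

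By Chebyshev's inequality, at least $J\pi_l/4$ cells are nonzero with probability at least $11/12$. On that event $\|h\|\ge\rho$. The total variation distance between the mixture and the null law of the observed data is therefore at least $\frac23\cdot\frac{11}{12}-\frac13>\frac14$.

Now condition on the design, and let $M_l=\#\{j:e_j\ge T_l\}$. Forcing $f_j=0$ in these $M_l$ cells changes the mixture by at most $\pi_lM_l$ in total variation.

The genotypes have the same law under both hypotheses, and given the genotypes the cells are independent. So the divergence of the modified mixture from the null law is $\sum_{j:e_j<T_l}I(e_j)$. Using (S6) and Pinsker's inequality, and then averaging over the design, we obtain
$$\frac14\le\pi_l\,EM_l+\big(C\pi_l2^{-l/5}\,nm/T_l\big)^{1/2}.$$
One of the two terms is at least $1/8$. In either case,

$$4^lT_l\le8T_l\,EM_l+C2^{-l/5}nm. \tag{S7}$$

*Step 3: summing the scales.* Applying (S5) with $a=2^{l+2}\rho$ and level $\alpha_l$ shows that $\sum_{l'\ge l}T_{l'}\le CT_l$. Starting from the first $l$ with $T_l\le e$, we get $\sum_{l:T_l\le e}T_l\le Ce$. Hence
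$$\sum_lT_lM_l=\sum_j\ \sum_{l:\,T_l\le e_j}T_l\le Cnm.$$
Summing (S7) gives

$$\sum_{l:\,4^l\le J/22}4^lT_l\le Cnm. \tag{S8}$$

For large $J$ the left side is $N(4\rho)$. Together with $n\ge T(\rho)$, this proves (4.2). ∎

### S4. Proof of Theorem 2

(i) Only scales $l\le\log_2(2/\rho)$ contribute to $N(\rho/2,\alpha)$. By (S5), $N(\rho/2,\alpha)\le C\log^2(4/\rho)\,T(\rho/2,\alpha)$. Now apply (4.1).

(ii) The doubling condition and (4.1) give $n_\infty(\rho)\asymp T(\rho)$.

Suppose that (4.3) holds. By repetition, the local test at scale $l$ needs at most $CK(l+1)2^{-(2+\eta)l}T(\rho/2)$ subjects. This is at most $4^{-l}n/\{8(l+1)^2\}$ for every $l$ once $n\ge C_{K,\eta}T(\rho/2)$. The stated group sizes use at most $(n/2)\sum_l(l+1)^{-2}<n$ measurements, so $m=1$ suffices.

Conversely, suppose that $n_1(\rho)\lesssim T(\rho)$. Then (4.2) and doubling give $N(4\rho)\lesssim T(4\rho)$. Put $S(\rho)=\sum_l4^lT(2^l\rho)$, which is at most $N(\rho)$. There are thus $K>1$ and $\rho_0>0$ such that $S(\rho)\le KT(\rho)$ for $\rho\le\rho_0$. For these $\rho$,
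$$4S(2\rho)=S(\rho)-T(\rho)\le2^{-\eta}S(\rho),\qquad\text{where }2^{-\eta}=1-1/K.$$

Iteration gives $T(2^j\rho)\le K2^{-(2+\eta)j}T(\rho)$ as long as $2^j\rho\le\rho_0$. The function $T$ is nonincreasing and vanishes beyond $1$. Hence (4.3) follows after enlarging $K$. ∎

### S5. Proofs of Propositions 1 and 2

Let $\boldsymbol\varphi$ be the vector of the first $d=d(\lambda)$ orthonormal eigenfunctions. Since $\sum_k\tau_k\varphi_k^2\le1$ almost surely, we have $|\boldsymbol\varphi|^2\le1/\lambda$. For $t$ subjects, put $\mathbf G=\sum_i\boldsymbol\varphi(\mathbf x_i)\boldsymbol\varphi(\mathbf x_i)^T$. Then

$$E\|\mathbf G-t\mathbf I\|_F^2\le tE|\boldsymbol\varphi|^4\le td/\lambda. \tag{S9}$$

**Lower bound in Proposition 1.** We treat the ball of any radius $b\le1$ with $a^2\le b^2\tau_1$. Take $\lambda=a^2/b^2$ and $f=ad^{-1/2}\boldsymbol\xi^T\boldsymbol\varphi$, where $\boldsymbol\xi$ has independent uniform signs. Then $\|f\|=a$ and $\|f\|_{\mathcal H_x}\le b$. With an independent copy $f'$,
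$$E_0L_t^2=E(1+\langle f,f'\rangle)^t\le\cosh^d(ta^2/d)\le\exp\min\{ta^2,\ t^2a^4/(2d)\}.$$

By Cauchy–Schwarz, a successful test requires $E_0L_t^2\ge4/(9\alpha)\ge e^{u/4}$. Hence

$$t\ge ca^{-2}\big\{\sqrt{u\,d(a^2/b^2)}+u\big\}. \tag{S10}$$

**Upper bound in Proposition 1.** Take $\lambda=a^2/2$. Let $\mathbf A$ have zero diagonal and off-diagonal entries $\boldsymbol\varphi(\mathbf x_i)^T\boldsymbol\varphi(\mathbf x_j)$. Reject when
$$\mathbf B^T\mathbf A\mathbf B>C(\sqrt u\,\|\mathbf A\|_F+u\|\mathbf A\|_{\rm op}).$$
Given the genotypes, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) bounds the null probability of this event by $e^{-u}=\alpha$.

We have $E\|\mathbf A\|_F^2\le t^2d$ and $\|\mathbf A\|_{\rm op}\le\|\mathbf G\|_{\rm op}$. If $t\lambda\ge u$, then (S9) and Markov's inequality show that the threshold is at most $Ct(\sqrt{du}+u)$ with probability at least $5/6$.

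For $f\in\mathcal F(a)$, the vector $\boldsymbol\theta=E(f\boldsymbol\varphi)$ satisfies $|\boldsymbol\theta|^2\ge a^2-\lambda=\lambda$. The statistic has mean $t(t-1)|\boldsymbol\theta|^2$. By Hoeffding's decomposition, its variance is at most $4t^3|\boldsymbol\theta|^2+2t^2d$. Chebyshev's inequality then gives power $2/3$ once $t\lambda\ge C(\sqrt{du}+u)$. ∎

**Proposition 2.** If $h\in\mathcal B$, then $\|h(\cdot,s)\|_{\mathcal H_x}\le1$, so the upper bounds apply. Also $\mathcal B$ contains the effects $h(\mathbf x,s)=f(\mathbf x)$ for $f$ in a ball of fixed radius. So (S10) gives the terms that do not involve $m$.

It remains to obtain the terms involving $m$ in Examples 1 and 3. Fix a smooth $\psi$ supported in $(0,1)$, with $0\le\psi\le1$ and $\int\psi^2\ge1/4$. Put $\psi_j(s)=\psi(Js-j+1)$, so that $\|\psi_j\|_{\mathcal H_s}^2\lesssim J^{2r-1}$.

In Step 2 of Section S3, use
$$h=\sum_jf_j\psi_j,\qquad y_i=\sum_jB_{ij}\psi_j,$$
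and take $\mathcal F$ to be the ball of radius $b=c_rJ^{-r}$. Then $h\in\mathcal B$. The data are functions of the earlier data, and $\|h\|$ is reduced by at most a factor of two. Thus (S8) holds for this $\mathcal F$, with $2\rho$ in place of $\rho$.

Choose $J=\lceil\rho^{-1/(2r+1)}\rceil$. The number of scales in (S8) is of order $\Lambda$, and each satisfies $(2^{l+3}\rho/b)^2\le C_r\rho$. By (S10),
$$nm\gtrsim\rho^{-2}\big\{\Lambda^{3/2}\sqrt{d(C_r\rho)}+\Lambda^2\big\}.$$
In both examples $d(C_r\rho)\asymp d(\rho^2)$, which completes the proof. ∎

### S6. Proof of Theorem 3

Under $h=0$, the statistic (5.1) has exactly the stated $F$ distribution, given the design, genotypes and covariates. This gives the level.

For the power, constants may depend on $\kappa$. We show that a local test of level $2e^{-u}$, with $u\ge1$, has power $5/6$ at a location with $v=v(s)\ge a^2$, where $a=a_l$, provided that

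$$t\ge Ca^{-2}\big\{\sqrt{u\,\mathcal N(a^2)}+u\big\}. \tag{S11}$$

Normalize $E\mathbf z\mathbf z^T=\mathbf I$. Let $f=h(\cdot,s)$ and $g=f-\mathbf z^TE(\mathbf zf)$. Then $Eg^2=v$, $E(\mathbf zg)=0$ and $|g|\le1+\sqrt\kappa$. Denote the sample values by $\mathbf f$, $\mathbf g$ and $\mathbf Z$. By the Chebyshev and Markov inequalities, each of the events
$$|\mathbf g|^2\ge tv/2,\qquad\mathbf Z^T\mathbf Z\succeq t\mathbf I/2,\qquad|\mathbf Z^T\mathbf g|^2\le50\kappa tv$$
has probability at least $0.98$. On their intersection,
$$|\mathbf M\mathbf f|^2=|\mathbf M\mathbf g|^2\ge tv/2-100\kappa v\ge tv/4.$$

Put $\lambda=a^2/8$. Since $\mathbf f=\mathbf K^{1/2}\mathbf w$ with $|\mathbf w|\le1$, we have $|(\mathbf M-\boldsymbol\Pi)\mathbf f|^2\le t\lambda$. Therefore $\delta=|\boldsymbol\Pi\mathbf f|^2\ge t\lambda$.

Since $\operatorname{tr}\mathbf K\le t$, we have $k\le1/\lambda$. Also $\operatorname{rank}\mathbf Z\le\kappa$, so (S11) ensures $k'\ge\max(t/2,k,100u)$.

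The eigenvalues of $\mathbf{MKM}/t$ are dominated by those of the empirical covariance operator $\widehat{\mathbf C}$ in $\mathcal H_x$. Hence $k\le2\operatorname{tr}\{\widehat{\mathbf C}(\widehat{\mathbf C}+\lambda)^{-1}\}$. This trace is concave in $\widehat{\mathbf C}$, so $Ek\le2\mathcal N(\lambda)\le16\mathcal N(a^2)$. Thus $k\le C\mathcal N(a^2)$ with probability at least $0.98$.

By Laurent and Massart (2000), each of the events $\chi_j^2\ge j+2\sqrt{ju}+2u$ and $\chi_j^2\le j-2\sqrt{ju}$ has probability at most $e^{-u}$. So $k$ times the critical value is at most
$$\frac{k+2\sqrt{ku}+2u}{1-2\sqrt{u/k'}}\le k+C(\sqrt{ku}+u).$$

Let $\sigma^2=\Sigma(s,s)\le1$. Given the genotypes and covariates, Chebyshev's inequality gives each of
$$|(\mathbf M-\boldsymbol\Pi)\mathbf y|^2/k'\le\sigma^2+2\lambda+C/\sqrt{k'},\qquad|\boldsymbol\Pi\mathbf y|^2\ge k\sigma^2+\delta-C(\sqrt k+\sqrt\delta)$$
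with probability at least $0.98$. As $k\lambda\le1$ and $k\le k'$, the test rejects on these events once $\delta\ge C(\sqrt{ku}+u)$. This follows from (S11). The six events hold together with probability at least $0.88>5/6$.

We may therefore take $t_l\le C\Psi_l/(4^l\rho^2)$. Since $\Psi_l\le(l+1)\Psi_0$, Lemma 3 and (2.1) give the stated sample size.

Under polynomial decay, $\mathcal N(\lambda)\lesssim\lambda^{-1/(2\beta)}$. Then $\sum_l\Psi_l\lesssim\rho^{-1/(2\beta)}$, which proves the last assertion. ∎

### S7. Proof of Theorem 4

Subtract the known covariate term. In each case we find a prior on the alternative whose mixture is within total variation distance less than $1/3$ of the null law.

(i) Normalize $\|\chi\|_{\mathcal H_s}=1$, adjusting $\omega$. Take $h=f\chi$, with $f$ drawn from the sign prior of Section S5 and $d=d(a^2)$. A complete image can be simulated from the scalar $f(\mathbf x_i)+\omega Z_i$, with $Z_i$ standard normal, by multiplying by $\chi$ and adding an independent Gaussian process. So it suffices to treat these scalars.

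Put $\mathbf A=a^2\mathbf G/(d\omega^2)$. Given the genotypes, if $\|\mathbf A\|_F\le1/2$, the likelihood ratio has second moment
$$E\exp(\boldsymbol\xi^T\mathbf A\boldsymbol\xi')\le\det(\mathbf I-\mathbf A^2)^{-1/2}\le\exp\|\mathbf A\|_F^2.$$
The first inequality replaces each sign vector by a standard Gaussian vector, using $\cosh x\le e^{x^2/2}$.

By (S9), $E\|\mathbf A\|_F^2\le(n^2a^4+na^2)/(d\omega^4)$. The distance is thus below $1/3$ if $na^2\le c_\omega\sqrt d$. This holds when $a^2$ is a small multiple of $n^{-4\beta/(4\beta+1)}$.

(ii) Fix $f_0$ in the unit ball of $\mathcal H_x$ with $\|f_0\|>0$, and take $J=6m$ cells. Some cell $j$ contains a design point with probability at most $1/6$. The effect $h=c_rJ^{1/2-r}f_0\psi_j$ belongs to $\mathcal B$ and satisfies $\|h\|^2\asymp m^{-2r}$. It changes the data only when that cell is hit.

(iii) Errors other than the measurement noise can be simulated, so we discard them. Let $\sigma^2$ be the measurement variance. Take
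$$J=\lceil(nm)^{2/(4r+1)}\rceil,\qquad b=\varepsilon J^{-r},\qquad h=bf_0\sum_j\xi_j\psi_j.$$
For small $\varepsilon$, we have $h\in\mathcal B$ and $\|h\|\asymp b$.

Let $e_j$ now count the measurements in cell $j$. Given the design and genotypes, the second moment of the likelihood ratio is at most
$$\prod_j\cosh(b^2e_j/\sigma^2)\le\exp\Big(\frac{b^4}{2\sigma^4}\sum_je_j^2\Big).$$
Since $J\le nm$, we have $E\sum_je_j^2\le2(nm)^2/J$. The exponent therefore has mean at most $\varepsilon^4/\sigma^4$. Taking $\varepsilon$ small completes the proof. ∎
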